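# On the Exact Cost of Sparsifying Higher-Order Graph Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense order-$k$ attention layer on $n$ nodes evaluates $n^{2k}$ scores. Measured by the Weisfeiler-Lehman (WL) hierarchy, this expense is wasted: much sparser models are more expressive. We show that the picture reverses once depth, width and precision are counted, and we determine by how much. Consider any permutation-equivariant network on tuples, of any fixed order, whose attention masks may be learned and input dependent. Suppose each aggregation uses at most $T\ge n^k$ messages, and let $C$ be the product of depth, width and precision. For $k\le3$, which includes attributed graphs, simulating one dense order-$k$ layer requires $TC^2\ge n^{2k-o(1)}$, and this is tight for every $T\le n^{2k}$. For every $k$, any polynomial saving in $T$ forces polynomial $C$. For fixed attention patterns we find the exact exponent at all orders. For example, an order-$K$ invariant graph network (IGN) with $k\le K\le2k$ needs $C=n^{k-\lfloor K/2\rfloor\pm o(1)}$. We also separate neighbor attention from the IGN of equal WL power. All bounds are unconditional and hold at every depth.

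## 1 INTRODUCTION

Higher-order graph transformers use $k$-tuples of nodes as tokens (Kim et al., 2021, 2022). Dense attention between these tokens is expensive, so the main design question is what can be removed from it.

Zhou, Yu and Wang (2024) mapped this design space against the WL hierarchy. The plain dense transformer $\mathcal A_k$ costs $O(n^{2k})$ per layer and is weaker than $k$-WL. Their neighbor attention costs $O(n^{k+1})$ and matches $k$-WL, as does the attention-free $k$-IGN. By this measure sparsification loses nothing and attention adds nothing. They nevertheless expected neighbor attention to have an advantage over $k$-IGN, and they asked for measures that compare transformers with other models more faithfully.

A natural measure is the size a model needs in order to compute a given function. Lower bounds on size usually split the nodes between two players and count the information crossing the cut (Loukas, 2020; Sanford et al., 2023). This argument breaks down at higher order. An order-$K$ IGN has about $n^{K-1}$ aggregates on tuples that straddle a balanced cut. Once $K>k$, one layer has room for a whole order-$k$ input. Learned masks add a second difficulty, since the communication pattern then depends on the input.

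**Our Work.** We overcome both difficulties by counting orbits of tuples under a carefully chosen symmetry group. We call depth × width × precision the *capacity* of a model. Table 1 summarizes the results.

- In Section 3 we allow learned masks and tuples of any fixed order. For $k\le3$, the optimal capacity for simulating $\mathcal A_k$ with $T$ messages per aggregation is $n^{k\pm o(1)}/\sqrt T$. For every $k$, capacity $n^{o(1)}$ requires $n^{2k-o(1)}$ messages.
- In Section 4.1 we classify fixed patterns by two integers and determine the optimal capacity exponent of every class, for every $k$.
- In Section 4.2 we show that order-$k$ neighbor attention can need exponentially less capacity than $k$-IGN. For $k=3$ this happens on simple graphs with two node colors.
- In Section 4.3 we examine what changes when tuple indices are supplied.

**Table 1.** Capacity needed to simulate one layer of $\mathcal A_k$, up to factors $n^{o(1)}$. The memory order $r$ and span $c$ are defined in Section 3.

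| Simulating model | $(r,c)$ | Capacity |
|---|---|---|
| Learned masks, $T$ messages, $k\le3$ | any | $n^k/\sqrt T$ (tight) |
| Learned masks, $T$ messages, all $k$ | any | $\ge n/T^{1/(2k)}$ |
| $K$-IGN, $k\le K\le 2k$ | $(K-1,K)$ | $n^{k-\lfloor K/2\rfloor}$ (tight) |
| (Local) neighbor attention, order $K\ge k$ | $(K,K+1)$ | $\ge n^{k-\lceil K/2\rceil}$ |
| PPGN or Edge Transformer, $k=2$ | $(2,3)$ | $\ge n$ |
| Tensor attention on node tokens, any order | $(1,\text{any})$ | $\ge n^{k-1}$, even with indices |
| Kernelized or virtual tuple attention, any order | $(0,\text{any})$ | $\ge n^{k}$, even with indices |

## 2 PRELIMINARIES AND BACKGROUND

Let $V$ be a set of $n$ nodes. An order-$k$ input assigns a feature to each tuple in $V^k$. Order $2$ describes graphs with edge attributes, and higher orders describe attributed hypergraphs and simplicial complexes. All orders are constants, and asymptotic notation may depend on them. Networks may depend arbitrarily on $n$.

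**Dense attention.** One head of $\mathcal A_k$ maps features $Z$ to
$$
\mathcal A_k(Z)_{\mathbf i}=\frac{\sum_{\mathbf j\in V^k}e^{s(Z_{\mathbf i},Z_{\mathbf j})}\,v(Z_{\mathbf j})}{\sum_{\mathbf j\in V^k}e^{s(Z_{\mathbf i},Z_{\mathbf j})}},
$$
where $s(z,z')=\langle zW_Q,z'W_K\rangle$ and $v(z)=zW_V$. We call the layer *standard* if its dimensions are constant and its features and weights are $O(\log n)$-bit fixed-point numbers. Its features then come from an alphabet of size $n^{O(1)}$. A network *simulates* the layer with error $\eta$ if it reproduces every output coordinate within $\eta$ on every input.

**Sparse variants** (Zhou et al., 2024). In neighbor attention, head $j$ lets a tuple attend to the $n$ tuples obtained by replacing its $j$-th node. Local neighbor attention permits only replacements along edges. Kernelized and virtual tuple attention communicate through global summaries.

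**$K$-IGN** (Maron et al., 2019a) alternates pointwise nonlinearities with equivariant linear maps on order-$K$ tensors. These maps are combinations of restricting to diagonals, summing over axes, permuting axes and broadcasting.

**Precision.** A model has precision $p\ge\log n$ if it aggregates tokens only through maxima and exact sums of $p$-bit fixed-point numbers. A softmax head, for instance, takes a maximum of scores and then sums rounded terms. Computation within a token or a query-key pair is unrestricted.

## 3 THEORETICAL ANALYSIS OF LEARNED SPARSITY

We first give one definition that covers all of these models. Proofs for this section are in Appendix B.1.

**Definition 3.1 (Tuple network).** A tuple network computes a sequence of tensors called *registers*. The *view* of a tuple consists of its equality pattern and all entries of the inputs and existing registers that are indexed by its nodes. Entries are listed by position in the tuple, so node names are not visible. Registers of order $0$ belong to every view.

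Each *step* creates one register,
$$
g(\mathbf j)=\bigoplus_{\mathbf u\in V^{\ell'}}\phi\big(\mathrm{view}(\mathbf j,\mathbf u)\big),\qquad \mathbf j\in V^{\ell}.
$$
Here $\phi$ is an arbitrary function into a commutative monoid with operation $\oplus$ and at most $2^w$ elements, where $w\ge1$. The tuple $(\mathbf j,\mathbf u)$ is *active* if its message is not the neutral element. The output at a tuple is an arbitrary function of its final view. Graph-level outputs are read at the empty tuple.

We measure four resources:

- the *capacity* $C$ is the sum of $w$ over all steps;
- the *load* $T$ is the largest number of active tuples in any step on any input;
- the *span* $c$ is the largest value of $\ell+\ell'$;
- the *memory order* $r$ is the largest value of $\ell$.

A model with $L$ layers, $d$ aggregated coordinates per layer and precision $p$ has capacity $O(Ldp)$. Every virtual tuple contributes its own coordinates to $d$. A mask may be any function of the view, and evaluating it is free. This includes score thresholds, equality of hash buckets, feature-based pruning and restriction to simplices.

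Our lower bounds concern a simple task.

**Definition 3.2.** The input to $\mathrm{INC}_{k_1,k_2}$ is a pair of tensors $X,Y$ of orders $k_1,k_2\ge1$, with entries in $\{0,\dots,M\}$, where $M=n^{\max(k_1,k_2)}$. The task is to decide whether every symbol occurring in $X$ also occurs in $Y$. We write $\mathrm{INC}_k$ for $\mathrm{INC}_{k,k}$.

The answer to $\mathrm{INC}_k$ depends only on the initial color histogram of $k$-WL, so the WL hierarchy regards it as trivial. It is also easy for dense attention.

**Proposition 3.3.** There is a standard layer $\mathcal A_k$ with the following property. From $X_{\mathbf i}$ and its output at $\mathbf i$, known within error $1/4$, one can decide whether $X_{\mathbf i}$ occurs in $Y$.

A simulation of this layer decides $\mathrm{INC}_k$ after one more step, which has one bit and at most $n^k$ messages. Lower bounds for $\mathrm{INC}_k$ are therefore lower bounds for simulation.

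**Theorem 3.4.** Let $n^k\le T\le n^{2k}$.

1. Every standard layer $\mathcal A_k$ can be simulated, with any prescribed inverse-polynomial error, by a tuple network of span at most $2k$, load at most $T$ and capacity $O(n^k\log^2 n/\sqrt T)$.
2. Let $k\le3$. Every tuple network of constant span and load at most $T$ that decides $\mathrm{INC}_k$ satisfies
$$
T\,C^2\ \ge\ n^{2k-o(1)}.
$$
For $k\le2$ the bound is $\Omega(n^{2k})$.
3. Let $k$ be arbitrary and $T=n^\gamma$ with $\gamma$ fixed. For each integer $s$ with $\gamma/2<s\le k$, every such network satisfies
$$
C\ \ge\ n^{(k-s+1)(1-\gamma/(2s))-o(1)}.
$$

On attributed graphs, reducing the $n^4$ scores of $\mathcal A_2$ to $n^2$ thus costs capacity $\Omega(n)$, however the scores are selected and whatever the order of the new model. For general $k$, taking $s=k$ shows that every $\gamma<2k$ forces polynomial capacity. At the linear budget $T=n^k$, taking $s=\lceil3k/4\rceil$ gives $C\ge n^{k/12-o(1)}$.

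The lower bounds rest on a dichotomy. We give $X$ and $Y$ to two players and make both inputs invariant under a group. A tuple that reaches far into both players' node sets has an orbit larger than $T$. An equivariant mask selects whole orbits, so such a tuple is never active. The players then need to communicate only about tuples that reach far into neither set, and these form very few orbits.

## 4 FIXED ATTENTION PATTERNS AND TUPLE INDICES

We now remove the limit on load and restrict span and memory order. Proofs are in Appendix B.2.

### 4.1 The Exact Exponent at Every Order

**Theorem 4.1.** Let $c\ge k$ and $0\le r<c$, and put
$$
a=\min\{r,\ \lfloor c/2\rfloor,\ k\}.
$$
Tuple networks of span at most $c$ and memory order at most $r$ simulate every standard layer $\mathcal A_k$, with inverse-polynomial error, at capacity $O(n^{k-a}\log n)$. Every such network that decides $\mathrm{INC}_k$ has capacity at least $n^{k-a-o(1)}$.

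For $(r,c)=(K-1,K)$, a $K$-IGN with tuplewise MLPs attains the upper bound within a further factor $O(\log n)$. Every two extra orders therefore save an IGN one factor of $n$, until order $2k$ is reached. For kernelized and virtual tuple attention, no increase in order brings the exponent below $k$.

### 4.2 Neighbor Attention Versus $k$-IGN

These two models have the same WL power. Their capacities can differ exponentially.

**Theorem 4.2.** Let $k\ge2$ and $k_1+k_2=k+1$.

1. Order-$k$ neighbor attention decides $\mathrm{INC}_{k_1,k_2}$ with constant depth, constant attention width and precision $O(\log n)$. Every $k$-IGN that decides it has capacity at least $n^{1-o(1)}$.
2. There is a property of simple graphs with two node colors that order-$3$ neighbor attention decides with the same resources, but that requires capacity $\Omega(n^{1/14})$ from every tuple network of span $3$.

The second lower bound covers $3$-IGN, PPGN (Maron et al., 2019b) and the Edge Transformer (Bergen et al., 2021). The property itself is determined by $3$-WL.

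### 4.3 The Role of Indices

In an *indexed* network, the view also contains the indices of the tuple's nodes.

**Theorem 4.3.**

1. Every indexed network of constant span and memory order $r$ that decides $\mathrm{INC}_k$ has capacity $\Omega(n^{k-r})$.
2. An indexed network decides $\mathrm{INC}_k$ with load at most $n^k$ and capacity $O(\log^3n)$.

Indices thus do not help models that communicate only through global summaries. They do help sparse attention. On attributed graphs at load $n^2$, they reduce the capacity needed for $\mathrm{INC}_2$ from $\Omega(n)$ to polylogarithmic.

## 5 CONCLUDING REMARKS

Dense order-$k$ attention lies below $k$-WL, yet no small equivariant tuple network reproduces it with polynomially fewer messages. We determined the exact trade-off for learned masks when $k\le3$, and for fixed patterns at every $k$.

Several questions remain open. For learned masks and $k\ge4$, our upper and lower exponents do not match. For $k\ge3$, the hard instances of $\mathrm{INC}_k$ are general order-$k$ tensors, and we do not know the optimal exponents when all tuple features are derived from a graph. Our lower bounds are worst-case statements about symmetric inputs at finite precision, and they charge each virtual token to capacity even if it is rarely accessed. Our upper bounds count messages and aggregated bits, and do not bound the cost of masks or other local computation.

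## A RELATED WORK

**High-Order Transformers.** Kim et al. (2022), Zhou et al. (2024) and Müller and Morris (2024) show how transformers simulate IGNs and WL tests. We study the opposite direction. Sanford et al. (2023) and Chakrabarti et al. (2026) analyze tensor attention, which scores tuples but stores features only on nodes. Our inclusion task is a relative of the pair-matching task of Sanford et al. (2023).

**Attention Versus Pooling.** The closest earlier comparisons concern order $1$. Cai et al. (2023) simulate attention using a virtual node and large width or depth. Rosenbluth et al. (2024) prove that the two models are incomparable when one network must serve all graph sizes. Zweig and Bruna (2022) separate pairwise networks from DeepSets under analytic activations. These results do not allow the simulator to use higher-order tuples or learned masks.

**Sparse Transformers.** Alman and Song (2023) give near-quadratic time lower bounds for attention under the Strong Exponential Time Hypothesis. Unconditional bounds for kernelized or sparse sequence models appear in Sanford et al. (2024), Opazo (2026) and Ding (2026). Theorem 3.4 assumes equivariance, and in return covers arbitrary input-dependent masks on tuples of any fixed order.

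**Techniques.** That symmetric positions carry equal states is classical in anonymous computing (Angluin, 1980), and orbit sizes underlie lower bounds for symmetric circuits (Anderson and Dawar, 2017). We combine these ideas with communication complexity. Theorem 4.3(1) uses the simulation idea of Håstad and Goldmann (1991). Our upper bounds use blockwise softmax (Dao et al., 2022), power-sum encodings (Maron et al., 2019b) and the splitters familiar from sample sort.

## B PROOFS AND ADDITIONAL RESULTS

### B.1 Proofs for Section 3

#### B.1.1 Architectures as Tuple Networks

We show by induction on layers that each token's feature is a function of its view.

A softmax head with query tuple $\mathbf j$ takes two steps, a maximum and a sum. In both, $\mathbf u$ lists the additional nodes needed to specify the key, and masked pairs send the neutral element. This gives $(r,c)=(k,2k)$ for dense attention and $(K,K+1)$ for neighbor and local neighbor attention. It gives $r=1$ for tensor attention on node tokens. Matrix products and triangular attention aggregate over a third node for each pair, so they have $(r,c)=(2,3)$. The summaries of kernelized and virtual tuple attention are registers of order $0$.

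In a $K$-IGN, a sum over at least one axis is a step with $\ell\le K-1$ and $\ell+\ell'\le K$. All other operations only read the view. In every case, one coordinate of a sum or maximum needs $O(p+\log n)=O(p)$ bits.

#### B.1.2 Proof of Proposition 3.3

Write $x=X_{\mathbf i}$ and $y=Y_{\mathbf i}$, and give tuple $\mathbf i$ the feature $(1,x,y,y^2)$. Use the query $\beta(2x+\frac12,-1)$, the key $(y,y^2)$ and the value $y$, where $\beta=\lceil2\ln(8Mn^k)\rceil$. The score between a query symbol $x$ and a key symbol $y$ is
$$
\beta\big(x+\tfrac14\big)^2-\beta\big(y-x-\tfrac14\big)^2 .
$$
For distinct integers $y$, the numbers $|y-x-\frac14|$ are distinct odd multiples of $\frac14$. Their squares differ by at least $\frac12$. Hence a unique symbol $y^*$ of $Y$ has the largest score, and $y^*=x$ exactly when $x$ occurs in $Y$.

The other symbols receive total weight at most $n^ke^{-\beta/2}$, so the output is within $1/8$ of $y^*$. Rounding recovers $y^*$ even after a further error of $1/4$. ∎

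#### B.1.3 A Protocol on Orbits

For $i=1,2$, let $\Gamma_i$ be a permutation group on a set $\Omega_i$ of $N_i$ points, and let $1\le s_i\le N_i$. Define

- $F_i$ as the number of $\Gamma_i$-orbits on $\Omega_i^{s_i-1}$;
- $\omega_i$ as the smallest size of an orbit of an $s_i$-tuple of distinct points.

Fix an integer $\mu\ge1$ with $N_i\mu\le n/2$. Partition $V$ into $V_1=\Omega_1\times[\mu]$, $V_2=\Omega_2\times[\mu]$ and a remainder $V_0$. The sets $\{x\}\times[\mu]$ are called *blocks*. Let $\Gamma$ be generated by $\Gamma_1$ and $\Gamma_2$ acting on blocks, all permutations within single blocks, and all permutations of $V_0$.

A tuple is *$i$-light* if it meets fewer than $s_i$ blocks of $V_i$. Otherwise it is *$i$-heavy*. Any tuple formed from the nodes of an $i$-light tuple is again $i$-light.

**Lemma B.1.** Consider a family of $\Gamma$-invariant inputs. Suppose that Alice knows the input entries at all $2$-light tuples and Bob knows those at all $1$-light tuples. If a tuple network satisfies
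$$
c<s_1+s_2\qquad\text{or}\qquad T<\omega_1\omega_2\,\mu^{s_1+s_2},\tag{1}
$$
then they can compute its graph-level output by exchanging $O(F_1F_2C)$ bits.

*Proof.* By induction on steps, registers and views are constant on $\Gamma$-orbits. In particular, the active tuples of each step form a union of orbits.

*No active tuple is heavy on both sides.* Such a tuple contains $s_1$ nodes from distinct blocks of $V_1$ and $s_2$ nodes from distinct blocks of $V_2$. This is impossible if $c<s_1+s_2$. The orbit of the tuple also projects onto the orbit of these $s_1+s_2$ nodes, which has size at least $\omega_1\omega_2\mu^{s_1+s_2}$. Under the second condition in (1), the orbit is too large to be active.

*The tuples of length at most $c$ that are light on both sides form $O(F_1F_2)$ orbits.* An orbit is determined by the part $V_0$, $V_1$ or $V_2$ containing each entry, the equality pattern, the same-block pattern, and the $\Gamma_i$-orbits of the two sequences of distinct blocks. The first three have $O(1)$ possibilities. The sequence on side $i$ has length at most $s_i-1$, so it has at most $F_i$ possible orbits.

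*The protocol.* We maintain that Alice knows all registers at $2$-light tuples and Bob knows all registers at $1$-light tuples. Each player then knows the full views of those tuples. Consider a new register $g$ and a tuple $\mathbf j$.

If $\mathbf j$ is $2$-light and $1$-heavy, every active extension $(\mathbf j,\mathbf u)$ is $1$-heavy and therefore $2$-light. Alice computes $g(\mathbf j)$ alone, by aggregating over the $2$-light extensions. Bob handles the symmetric case.

If $\mathbf j$ is light on both sides, Alice aggregates over its $2$-light extensions and obtains $g_1(\mathbf j)$. Bob aggregates over the extensions that are $2$-heavy and $1$-light and obtains $g_2(\mathbf j)$. All remaining extensions are inactive, so $g(\mathbf j)=g_1(\mathbf j)\oplus g_2(\mathbf j)$. Both $g_1$ and $g_2$ are constant on orbits. The players exchange their values at one agreed representative of each orbit, using $O(F_1F_2w)$ bits.

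The empty tuple is light on both sides, so both players learn the output. ∎

**Lemma B.2.** Let $k_i\ge s_i$, and let $E_i$ be the number of $\Gamma_i$-orbits on $k_i$-tuples of distinct points. Every network that satisfies (1) and decides $\mathrm{INC}_{k_1,k_2}$ has
$$
C=\Omega\!\left(\frac{\min(E_1,E_2)}{F_1F_2}\right).
$$

*Proof.* Put $E=\min(E_1,E_2)\le M$, and number $E$ of these orbits on each side. Alice receives $S\subseteq[E]$ and Bob receives $S'\subseteq[E]$.

Set $X_{\mathbf i}=\sigma$ if $\mathbf i\in V_1^{k_1}$, its sequence of blocks lies in orbit number $\sigma$, and $\sigma\in S$. Set $X_{\mathbf i}=0$ otherwise. Define $Y$ in the same way from $V_2$ and $S'$.

Both tensors are $\Gamma$-invariant. Since $k_i\ge s_i$, the tensor $Y$ vanishes on $2$-light tuples and $X$ vanishes on $1$-light tuples. Lemma B.1 therefore applies.

The symbol $0$ occurs in $Y$, so the answer is positive exactly when $S\subseteq S'$. Deciding this takes $\Omega(E)$ bits. Indeed, if $(S,S)$ and $(S',S')$ had the same transcript, the protocol would accept both $(S,S')$ and $(S',S)$, forcing $S=S'$. ∎

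*Remark.* Set inclusion is disjointness with one set complemented, so it also needs $\Omega(E)$ bits with public randomness and error $1/3$ (Razborov, 1992). Lemma B.2 thus extends to networks with a random seed shared by all tuples, provided that (1) holds for every seed.

#### B.1.4 Groups with a Sharp Threshold

To apply Lemma B.2 we want very few orbits on $(s-1)$-tuples and as many as possible on longer tuples. Sharply $(s-1)$-transitive groups are ideal, but they exist in unbounded degree only for $s\le4$. The following substitute exists for every $s$.

**Lemma B.3.** Fix $s\ge1$ and $\varepsilon>0$. There is an integer $b\ge2$ such that, for every power $N$ of $b$, some group on $N$ points has order at most $N^{s-1}$ and at most $N^\varepsilon$ orbits on $(s-1)$-tuples. For fixed $k\ge s$ and large $N$, it has $\Omega(N^{k-s+1})$ orbits on $k$-tuples of distinct points.

*Proof.* Choose an integer $q$ with $q^\varepsilon\ge4$, and put $m=q^{s-1}$ and $b=q^m$. Let the symmetric group $S_m$ act on the $b$ words in $[q]^m$ by permuting positions. Its order is at most $m^m=b^{s-1}$.

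An $(s-1)$-tuple of words is an array with $m$ columns, and its orbit is determined by the multiset of columns. There are $q^{s-1}=m$ possible columns. The number of orbits is therefore
$$
\binom{2m-1}{m}\le4^m\le b^\varepsilon .
$$
For $N=b^t$, let $S_m^t$ act coordinatewise on $([q]^m)^t$. Both the order and the number of orbits are raised to the power $t$. The last claim follows because there are $\Omega(N^k)$ tuples of distinct points and each orbit has size at most $N^{s-1}$. ∎

#### B.1.5 Lower Bounds in Theorem 3.4

We use the same group on both sides and drop the subscript $i$. Put $\theta=\sqrt T$. Condition (1) holds as soon as $\omega\mu^s>\theta$.

*Part 2, when $\theta\ge n^{k-1}$.* This case covers the whole range of $T$ for $k\le2$. We may assume that $n^k/\theta$ exceeds a large constant, since otherwise there is nothing to prove. By Bertrand's postulate, choose a prime $N$ with
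$$
\frac{n^k}{512\,\theta}\le N\le\frac{n^k}{256\,\theta}\le\frac n{256}.
$$
For $k=1,2,3$, take respectively the trivial group, the translation group and the affine group of $\mathbb F_N$. Each acts regularly on $(k-1)$-tuples of distinct points. With $s=k$ we obtain
$$
F\le2,\qquad \omega\ge N^{k-1}/2,\qquad E=N-k+1 .
$$
Let $\mu=\lfloor n/(2N)\rfloor\ge n/(4N)$. Then $\omega\mu^k\ge n^k/(128N)>\theta$, and Lemma B.2 gives $C=\Omega(N)=\Omega(n^k/\theta)$.

*Part 2, when $k=3$ and $n^{3/2}\le\theta<n^2$.* Fix $\varepsilon>0$, and choose $D$ whose Euler totient satisfies $\varphi(D)\le\varepsilon D$. By Bertrand's postulate there is a prime $q$ with $N=q^D=\Theta(n)$ and $N\le n/2$.

If $\theta\ge N(N-1)$, then $\theta=\Theta(n^2)$. The previous case, applied with the larger budget $n^4$, gives the required bound $C=\Omega(n)$.

Otherwise $1\le\theta/N<N-1$. Consider the cyclotomic factorization
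$$
N-1=\prod_{e\mid D}\Phi_e(q).
$$
Each factor is a positive integer of size at most $(q+1)^{\varphi(D)}=O(N^\varepsilon)$. The first partial product exceeding $\theta/N$ is thus a divisor $h$ of $N-1$ with $\theta<Nh=O(\theta N^\varepsilon)$.

Take the group of maps $x\mapsto\alpha x+\beta$ on $\mathbb F_N$ with $\alpha^h=1$. It is transitive, has order $Nh$, and acts freely on pairs of distinct points. With $s=2$ and $\mu=1$, we have $F=1$ and $\omega=Nh>\theta$. Moreover,
$$
E=\frac{N(N-1)(N-2)}{Nh}=\Omega(n^{3-\varepsilon}/\theta).
$$
Lemma B.2 gives the claim, since $\varepsilon$ was arbitrary.

*Part 3.* Let $\mu=\lfloor n^{\gamma/(2s)}\rfloor+1$, so that $\mu^s>\theta$. Use Lemma B.3 with the largest admissible $N\le n/(2\mu)$. Then $N=\Theta(n^{1-\gamma/(2s)})$, and Lemma B.2 gives $C=\Omega(N^{k-s+1-2\varepsilon})$ for every $\varepsilon>0$. ∎

#### B.1.6 Upper Bound in Theorem 3.4

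Call the possible input features *symbols*, and let $m(y)$ be the number of $k$-tuples with symbol $y$. The attention output at a tuple depends only on its symbol $x$ and on these multiplicities. Denote it by $\mathrm{Att}(x)$.

**Lemma B.4.** Suppose that at most $n^k$ tuples of a common length are marked as *holders*. Suppose each holder $\mathbf h$ knows a list of at most $B$ symbols occurring in the input, with weights $\lambda_{\mathbf h}(y)\ge0$, such that $\sum_{\mathbf h}\lambda_{\mathbf h}(y)=m(y)$ for every $y$. Unlisted symbols have weight $0$. Then two steps, active only on pairs of holders and of capacity $O(B\log n)$, give each holder $\mathrm{Att}(x)$ for all $x$ on its list, with any prescribed inverse-polynomial error.

*Proof.* Each message has one slot for each position in the receiver's list. In the first step, the slot of $x$ carries the largest score $s(x,y)$ over the sender's list. Coordinatewise maximization yields the largest score $s^*(x)$ over the whole input.

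In the second step, the sender $\mathbf h'$ puts
$$
\sum_y\lambda_{\mathbf h'}(y)\,e^{s(x,y)-s^*(x)}\,\big(1,v(y)\big)
$$
in the slot of $x$, rounded to multiples of $n^{-\kappa}$. Summation gives the denominator and numerator of $\mathrm{Att}(x)$, scaled by $e^{-s^*(x)}$, each within $n^{k-\kappa}$. The exact scaled denominator is at least $1$, and both sums are polynomially bounded. A large constant $\kappa$ therefore gives the required error with $O(\log n)$ bits per slot. ∎

*Proof of Theorem 3.4(1).* Put $\theta=\lfloor\sqrt T\rfloor$ and $R=\lfloor n^k/\theta\rfloor\ge1$. Fix an order on the alphabet.

1. *Find splitters.* Determine the symbols at positions $\theta,2\theta,\dots,R\theta$ of the sorted input, together with their multiplicities. Each takes $O(\log n)$ global counting steps by binary search. The tuples whose symbols are not splitters fall into $R+1$ intervals, called *groups*. Each group has fewer than $\theta$ tuples, and each tuple knows its group.

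2. *Rank symbols within groups.* For each group, one step over pairs of its members gives every member the multiplicity of its symbol $x$. A second step sums $m(y)^{-1}$, modulo a prime in $(n^k,2n^k]$, over the members with symbol $y\le x$. The result is the rank of $x$ among the distinct symbols of the group. A global maximum then gives the number of distinct symbols in the group.

3. *Choose holders.* If all groups are empty, all multiplicities are known globally and we are done. Otherwise, the holders are the members of the first group with the largest number of distinct symbols. A global count gives their number $H$.

4. *Fill the lists.* For each group, one step copies its symbol $y$ of rank $\rho$, together with $m(y)$, to all holders of rank $\rho$, for all $\rho$ at once. Identical messages are combined by taking a maximum. A holder whose own symbol is $x$ gives $y$ the weight $m(y)/m(x)$. Exactly $m(x)$ holders share its rank, so these weights sum to $m(y)$. Every holder also lists each distinct splitter $y$, with weight $m(y)/H$. Each list has at most $2R+1$ symbols.

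5. *Compute and return.* Apply Lemma B.4. For each group, one step returns the results from the holders to the members of equal rank. One global step publishes the results for the splitters.

Every global step has at most $n^k\le T$ active tuples. Every other step has at most $\theta^2\le T$. The total capacity is $O(R\log^2n)=O(n^k\log^2n/\sqrt T)$. ∎

### B.2 Proofs for Section 4

#### B.2.1 Proof of Theorem 4.1

*Upper bound.* Let $B=n^{k-a}$. Identify the symbols with elements of a prime field of polynomial size larger than $B$. One step of span $k$ gives each $\mathbf h\in V^a$ the power sums
$$
\sum_{\mathbf u\in V^{k-a}}Z_{(\mathbf h,\mathbf u)}^{\,e},\qquad e=1,\dots,B .
$$
By Newton's identities, these determine the multiset of the $B$ symbols on extensions of $\mathbf h$.

Apply Lemma B.4 with all $a$-tuples as holders, using the multiplicities in these multisets as weights. Its steps have span $2a\le c$ and memory order $a\le r$. Each $k$-tuple then reads its output from the registers of its length-$a$ prefix. The capacity is $O(B\log n)$.

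To realize this by an IGN, replace the maximum in Lemma B.4 by a binary search using $O(\log n)$ counting steps. All steps are then integer sums followed by local reductions. Equivariant linear layers assemble views and perform sums. Tuplewise MLPs implement the local functions, whose domains are finite.

*Lower bound.* Theorem 4.3(1), proved below, gives $C=\Omega(n^{k-r})$. It remains to treat the span when $c<2k$.

Put $s_1=s_2=\lfloor c/2\rfloor+1\le k$, so that $c<s_1+s_2$. Take $\mu=1$ and the group of Lemma B.3 with $N=\Theta(n)$. Lemma B.2 gives
$$
C=\Omega\big(n^{k-\lfloor c/2\rfloor-2\varepsilon}\big)
$$
for every $\varepsilon>0$. Together with $C\ge1$, these bounds prove the claim. ∎

#### B.2.2 Proof of Theorem 4.2

*Part 1.* Initialize each $k$-tuple $\mathbf i$ with
$$
x=X_{(i_1,\dots,i_{k_1})},\qquad y=Y_{(i_1,\,i_{k_1+1},\dots,i_k)} .
$$
Apply the head of Proposition 3.3 along the first axis. Token $\mathbf i$ learns whether $x=Y_{(u,i_{k_1+1},\dots,i_k)}$ for some $u$.

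Uniform attention followed by a threshold computes a disjunction along one axis. Apply it along axes $k_1+1,\dots,k$, along which $x$ is constant. Every token now knows whether $x$ occurs in $Y$, and pooling decides the task.

A $k$-IGN has span at most $k<k_1+k_2$. Apply Lemma B.2 with $s_i=k_i$, $\mu=1$ and groups from Lemma B.3 of degree $\Theta(n)$. Then $E_i=\Omega(n)$ and $F_i\le n^\varepsilon$, so $C=\Omega(n^{1-2\varepsilon})$.

*Part 2.* The *codegree* of two nodes is their number of common neighbors. Consider the following property of graphs with red and blue nodes:

> Every codegree larger than $4$ attained by two distinct red nodes is also attained by two distinct blue nodes.

Let $A$ be the adjacency matrix. At the token $(u,v,w)$, averaging $A_{uw}A_{vw}$ along the third axis gives the codegree of $u,v$, divided by $n$. Averaging $A_{uv}A_{wv}$ along the second axis does the same for $u,w$. Let $X$ record the codegrees larger than $4$ of distinct red nodes and be $0$ elsewhere, and define $Y$ likewise for blue nodes. The property is $\mathrm{INC}_{2,2}(X,Y)$, so Part 1 gives the upper bound.

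For the lower bound, let $b$ be largest with $2^b\le n/2$, and let $J$ be largest with $J^{14}<2^b$. Choose vectors $z_\sigma$ and $g_{\sigma,j}$ in $\mathbb F_2^b$, for $3\le\sigma\le J$ and $1\le j\le\sigma$, so that no nonempty collection of at most eight of them sums to zero. There are at most $J^2$ vectors. A greedy choice works because each must avoid at most $J^{14}$ sums of earlier ones.

For $S\subseteq\{3,\dots,J\}$, let $G_S$ be the Cayley graph of $\mathbb F_2^b$ with connection set
$$
D_S=\{g_{\sigma,j},\ g_{\sigma,j}+z_\sigma\ :\ \sigma\in S,\ j\le\sigma\}.
$$
The codegree of $u\ne v$ is the number of ordered pairs in $D_S$ with sum $u+v$. By the choice of vectors, two such sums agree only if they agree as formal sums modulo $2$.

A nonzero formal sum containing no $g$ equals $z_\sigma$ for some $\sigma\in S$, and it has $2\sigma$ representations. Any other nonzero sum contains two distinct vectors $g$. These determine the summands up to their order and at most two choices of the $z$-terms, so there are at most four representations. The codegrees larger than $4$ in $G_S$ are therefore exactly the numbers $2\sigma$ with $\sigma\in S$.

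Take a red copy of $G_S$, a blue copy of $G_{S'}$, and isolated red nodes as padding. The property holds exactly when $S\subseteq S'$. Apply Lemma B.1 with the translation groups, $\mu=1$ and $s_1=s_2=2$. A $2$-light tuple contains no edge of $G_{S'}$, and a $1$-light tuple contains no edge of $G_S$, so the players know the required entries. We have $F_1=F_2=1$ and $3<s_1+s_2$. Hence $C=\Omega(J)=\Omega(n^{1/14})$. ∎

#### B.2.3 Proof of Theorem 4.3

*Part 1.* We use the following theorem of Rao and Yehudayoff (2015). Suppose $\nu$ players are given sets $S_1,\dots,S_\nu\subseteq[E]$, and player $i$ sees every set except $S_i$. Then any deterministic broadcast protocol deciding whether $\bigcap_iS_i=\emptyset$ uses $\Omega(E/4^\nu)$ bits.

Put $\nu=c^k+1$ and $E=\lfloor(n^k-1)/\nu\rfloor$. Fix $X$ to contain exactly the symbols $0,\dots,E$. Choose $\nu$ disjoint lists of $E$ positions of $Y$. Position $\sigma$ of list $i$ holds $\sigma$ if $\sigma\notin S_i$. All other entries of $Y$ are $0$. At least one position lies outside the lists, so $0$ occurs in $Y$. The answer to $\mathrm{INC}_k$ is thus positive exactly when $\bigcap_iS_i=\emptyset$.

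The view of a tuple of length at most $c$ contains at most $c^k<\nu$ positions of $Y$. It therefore misses some list $i$, and we assign the tuple to one such player $i$.

Suppose all existing registers are public. Each player then knows the views of the tuples assigned to her. For every $\mathbf j\in V^\ell$, she broadcasts the aggregate of the messages from her extensions of $\mathbf j$. This makes the next register public using at most $\nu n^rw$ bits. Hence $\nu n^rC=\Omega(E/4^\nu)$, which gives $C=\Omega(n^{k-r})$.

*Part 2.* Order the $k$-tuples by their indices and assign two wires to each, holding its entries of $X$ and $Y$. Sort the $2n^k$ entries by symbol, placing entries of $Y$ first in case of ties.

Batcher's (1968) sorting network has $O(\log^2n)$ layers of disjoint comparators. In each layer every wire reads at most one prescribed partner. This takes $O(1)$ steps, each with $O(\log n)$ bits and at most $n^k$ active tuples.

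After sorting, inclusion holds exactly when every entry of $X$ has an immediate predecessor with the same symbol. A constant number of further steps checks this. ∎
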